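# Selecting a Good Candidate with Imperfect Advice: Rényi–Ulam Games and Kneser Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Search game, introduced by Angelopoulos and Kamali as a tool for online computation with imperfect advice. A questioner asks adaptive yes/no queries about an unknown ranking of $n$ candidates and must name a candidate of low rank. At most $H$ answers are false, and $H$ is known. To our knowledge, only a counting lower bound has been given for this game.

We show that, for every $\rho\le n/4$, finding one of the best $\rho$ candidates takes $\log\rho+Q(\lceil n/\rho\rceil,H)$ queries, up to an additive $O(\log\log(n/\rho)+\log(H+2))$. Here $Q(m,H)$ is the number of queries needed in the classical Rényi–Ulam game on $m$ values. Thus $\log\rho$ of the bits must be asked for, but need no protection against lies. For the best quarter, the answer is $\log n+3H+O(1)$. The lower bound is topological. As an application, a randomized online algorithm on a finite set of inputs can be simulated, within a factor $1+\varepsilon$, with adaptive advice queries at a price of three queries per error. This price is optimal for a general simulation. Last, we show that adaptivity is essential for these savings.

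**Keywords** Online computation, imperfect advice, Rényi–Ulam games, Kneser hypergraphs, dispersers.

## 1 Introduction

An online algorithm with advice receives a few bits of information about its input, and in effect uses them to choose among a collection of algorithms without advice. In classical advice complexity these bits are correct [6]. In the untrusted advice model they are either correct or arbitrary [3]. The *imperfect advice* model, as developed by Angelopoulos and Kamali [4], lies in between. The bits are the answers to $k$ adaptive queries, and the algorithm must perform well whenever at most $H$ answers are false. The parameter $H$ is called the tolerance.

The natural way to use such advice is to identify the best candidate by playing a Rényi–Ulam game [5, 15, 17]. An algorithm, however, seldom needs the best candidate. This raises the question of whether lies are cheaper to handle when any good candidate will do.

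### 1.1 Selection with imperfect advice

The following game was defined in [4].

**Search$(n,k,H)$ game:** An array $A$ holds an unknown permutation of $\{0,\dots,n-1\}$. The questioner asks $k$ adaptive yes/no queries about $A$, at most $H$ of which are answered falsely, and then outputs an index $j$. The aim is to minimize the *rank* $A[j]$ in the worst case.

It is shown in [4] that the responder can force a rank of at least
$$\Big\lfloor\, n\,2^{-k}\sum_{i\le H}\binom ki\Big\rfloor. \tag{1}$$
That bound is a step in the analysis of online bidding, and no strategy for the game is given there. We ask for the value of the game itself.

Let $S(n,\rho,H)$ be the least $k$ that guarantees a rank smaller than $\rho$. Let $Q(m,H)$ be the least number of queries that identifies one of $m$ values despite $H$ lies, so that $S(n,1,H)=Q(n,H)$. All strategies are deterministic, all queries are arbitrary subset queries, and logarithms are binary.

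Finding one of several marked elements has been studied for group tests [1, 12], including a version with a single lie [10]. We are not aware of earlier results for general queries and arbitrary $H$.

### 1.2 Contribution

Our main result (Theorem 11) is that, for all $H\ge0$ and $1\le\rho\le n/4$,
$$S(n,\rho,H)=\log\rho+Q(\lceil n/\rho\rceil,H)+O\big(\log\log(n/\rho)+\log(H+2)\big).$$
Without lies, about $\log n$ queries are needed throughout this range of $\rho$. With lies, the extra queries are those needed to protect only $\log(n/\rho)$ bits.

If $\rho=\delta n$ for a constant $\delta<1/3$, we obtain the sharper formula $\log n+3H+O(1)$. In contrast, finding the best candidate takes $\log n+H\log\frac{\log n}{H}+O(H)$ queries for $1\le H\le\log n$.

We begin in Section 3 with the case $n\ge 2^k$, which can be solved exactly. Section 4 contains the main result. For the upper bound, the questioner accepts $\log\rho$ or so answers without verification. Each lie among them forces the use of a longer list of candidates, but also leaves the responder with one lie fewer. For the lower bound, we use the Alon–Frankl–Lovász theorem [2] to show that the first $\log\rho$ or so queries make no progress against the lies.

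In Section 5 we extend the simulation of randomized online algorithms by advice [6] to imperfect advice. For constant $\varepsilon<1/7$, our query bound is optimal up to an additive constant among simulations that apply to all problems. In Section 6 we show that non-adaptive queries gain almost nothing from aiming at the best quarter instead of the best candidate.

Our strategies use random lists and are not explicit. The range $\rho\ge n/3$ remains open in general. Our lower bounds concern arbitrary rankings, so they do not transfer to online bidding, where only special rankings occur.

## 2 Identification games with a lying responder

We need a version of the Rényi–Ulam game in which the values are unequally protected.

**BudgetedFind game:** There is a finite set of candidates, and candidate $x$ has a *budget* $e_x\in\{0,\dots,H\}$. If $x$ is the unknown candidate, at most $e_x$ answers are false. The questioner must identify $x$.

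**Lemma 1 (Appendix).** *Let $d_x$ be positive integers with $\sum_x2^{-d_x}\le1$. If $k\ge 3e_x+2d_x$ for every $x$, then $k$ queries suffice for BudgetedFind.*

The proof uses backtracking in a search tree, a standard device [7, 8, 9]. To remove the factor 2, we need weights. Let $\varphi=(1+\sqrt5)/2$, let $p_0=(3-\sqrt5)/4$, and let $\mathcal H$ be the binary entropy function. For integers $k,e\ge0$, define
$$w(k,e)=\inf_{\varphi\le a<2}\Big(\frac a{2-a}\Big)^{e}a^{-k}=\begin{cases}2^{-k(1-\mathcal H(e/k))}&\text{if } e<p_0k,\\ \varphi^{3e-k}&\text{if } e\ge p_0k.\end{cases}$$
The second expression follows by substituting $a=2(1-p)$ with $0<p\le p_0$. For $\varphi\le a<2$ we have $a/(2-a)\ge a^3\ge\varphi^3$, and hence
$$w(k+1,e)\le w(k,e)/\varphi,\qquad w(k,e)\le w(k,e+1)/\varphi^3. \tag{2}$$
For real $m\ge1$, let $K(m,H)$ be the least $k$ with $m\,w(k,H)\le1$. By (2),
$$K(cm,H)\le K(m,H)+\lceil\log_\varphi c\rceil\qquad\text{for } c\ge1. \tag{3}$$

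**Lemma 2 (Appendix).** *If $\sum_xw(k,e_x)\le\frac{1}{200(4H+60)^4}$, then $k$ queries suffice for BudgetedFind.*

**Lemma 3 (Appendix).** *For every integer $m\ge3$, we have $Q(m,H)\ge3H+2$ and $Q(m,H)\ge K(m,H)-O(\log(H+2))$.*

Together with (3), these two lemmas give
$$Q(\lceil m\rceil,H)=K(m,H)+O(\log(H+2))\qquad\text{for } m\ge3. \tag{4}$$
The asymptotic form of (4) is classical: the lower bound is Berlekamp's [5], and Zigangirov showed that it is attained [19]. See [18] for the role of the constant 3. We include proofs because we need unequal budgets and explicit error terms.

## 3 A warm-up: Long arrays

We first show how answers can be useful without being verified. The argument is a halving argument, in the spirit of the control processes of [13].

**Lemma 4.** *Suppose the unknown determines a nonnegative penalty for each string in $\{0,1\}^t$, and that these penalties sum to $\Omega$. There is a strategy with $t$ queries such that, if $h$ answers are false, the string of answers has penalty at most $\Omega\,2^{h-t}$.*

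*Proof.* Let $u$ be the string of answers so far. Ask which of $u0$ and $u1$ has the smaller total penalty over its extensions, breaking ties in favor of $0$. A true answer at least halves the total penalty of the remaining strings, and a false answer does not increase it. ∎

**Theorem 5.** *If $H\le k$ and $n\ge2^k$, the optimal rank in Search$(n,k,H)$ is exactly $n-2^{k-H}$.*

*Proof.* For the upper bound, assign distinct indices to the $2^k$ answer strings. Give a string penalty 1 if its index has rank greater than $n-2^{k-H}$, and penalty 0 otherwise. Then $\Omega<2^{k-H}$, so by Lemma 4 the string received has penalty 0.

For the lower bound, the responder answers $0$ to the first $H$ queries and is truthful afterwards. At most $2^{k-H}$ outputs are then possible, and it chooses a permutation that ranks them last. ∎

Here a lie costs one query. To reach a low rank, the questioner must instead reuse each index on many answer strings.

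## 4 Finding an element of low rank

It is convenient to work with a more general game.

**Definition 6.** Let $\mathcal T$ be a finite family of subsets of a set $X$. In the game Select$(\mathcal T)$, the unknown is a set $T\in\mathcal T$, at most $H$ answers are false, and the questioner must output an element of $T$. The family is *$\delta$-dense* if some probability distribution on $X$ gives every $T\in\mathcal T$ probability at least $\delta$.

The number $S(n,\rho,H)$ is exactly the number of queries needed for Select on all $\rho$-subsets of an $n$-set. In one direction, let $T$ be the set of indices of rank below $\rho$. In the other, fix for each $T$ a permutation that ranks $T$ first.

A query may depend on $T$ and on the earlier answers. In particular, it may refer to the number of earlier answers that were false.

### 4.1 Upper bound

The strategy has two stages. The first produces an unverified string $v$. With $v$ we associate one list of elements for each possible number $h$ of lies so far, and the list for $h$ has length roughly $2^h/\delta$. The second stage identifies an entry of one of these lists. Entries of list $h$ need protection against only $H-h$ lies. By (2), this lowers their weight by a factor $\varphi^{3h}$, which more than pays for the longer list.

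The lists form a nested family of dispersers, obtained by the usual probabilistic argument (see [16]). Fix a $\delta$-dense family $\mathcal T$ with $|\mathcal T|\le N$, where $N\ge3$. Put
$$t=\lceil\log\ln N\rceil,\qquad y_h=2^h(h+1)(h+2),\qquad m_h=\lceil3y_h/\delta\rceil\le4y_h/\delta .$$

**Lemma 7.** *There are lists $D(v,h)\in X^{m_h}$, for $v\in\{0,1\}^t$ and $0\le h\le H$, with the following property. For every $T\in\mathcal T$ and every $h$, fewer than $2^t/y_h$ of the lists $D(v,h)$ contain no element of $T$.*

*Proof.* Draw all entries independently from the distribution in Definition 6. Fix $T$ and $h$, and let $q=\lceil2^t/y_h\rceil\ge1$. The probability that at least $q$ lists miss $T$ is at most
$$\binom{2^t}{q}\exp(-\delta m_hq)\le(3y_h)^q\exp(-3y_hq)\le\exp(-2y_hq)\le\exp(-y_h-2^t)\le\frac{\exp(-y_h)}N .$$
We used $3y\le\exp(y)$ for $y\ge2$. Since $\sum_h\exp(-y_h)<1$, a union bound over $T$ and $h$ completes the proof. ∎

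**Theorem 8.** *Let $\mathcal T$ be $\delta$-dense, with $|\mathcal T|\le N$ and $N\ge3$. Each of the following numbers of queries suffices for Select$(\mathcal T)$:*

*(a) $\lceil\log\ln N\rceil+K(1/\delta,H)+O(\log(H+2))$;*

*(b) $\lceil\log\ln N\rceil+3H+2\lceil\log(1/\delta)\rceil+18$.*

*Proof.* Define the penalty of $v\in\{0,1\}^t$ as the sum of $2^h$ over all $h$ such that $D(v,h)$ misses $T$. By Lemma 7, the total penalty is less than
$$2^t\sum_{h\ge0}\frac1{(h+1)(h+2)}=2^t .$$
Ask the $t$ queries of Lemma 4. Let $v$ be the string of answers, and suppose that $h$ of them are false. Then $v$ has penalty less than $2^h$, so $D(v,h)$ contains an element of $T$. Let $i$ be the first position of such an element.

The pair $(h,i)$ is determined by $T$ and $v$, and at most $H-h$ further answers are false. The questioner now plays BudgetedFind on all pairs $(h,i)$ with $0\le h\le H$ and $1\le i\le m_h$, giving $(h,i)$ the budget $H-h$. It outputs the corresponding entry of $D(v,h)$. It remains to bound the number $k'$ of queries in this second stage.

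For (a), inequality (2) and $2/\varphi^3<1/2$ give
$$\sum_hm_h\,w(k',H-h)\le\frac4\delta\,w(k',H)\sum_{h\ge0}(h+1)(h+2)2^{-h}=\frac{64}\delta\,w(k',H).$$
By Lemma 2 and (3), it suffices to take $k'=K(1/\delta,H)+O(\log(H+2))$.

For (b), let $d=\lceil\log(1/\delta)\rceil+9$ and $d_{(h,i)}=d+\lfloor3h/2\rfloor$. Then
$$\sum_hm_h2^{-d-\lfloor3h/2\rfloor}\le\frac{\sqrt2}{128}\sum_{h\ge0}(h+1)(h+2)2^{-h/2}=\frac{\sqrt2}{64\,(1-2^{-1/2})^3}<1 .$$
Also $3(H-h)+2d_{(h,i)}\le3H+2d$. By Lemma 1, $k'=3H+2d$ suffices. ∎

### 4.2 Lower bound

The responder first tells the truth for as long as it can while keeping many pairwise disjoint sets consistent with its answers. It then plays the classical game on those sets, with all its lies still available. The length of the first period is governed by the following extension of Lovász's theorem on Kneser graphs [14].

**Theorem 9 (Alon, Frankl and Lovász [2]).** *Let $s\ge2$ and $n\ge s\rho$. Suppose the $\rho$-subsets of an $n$-set are colored with fewer than*
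$$\chi=\Big\lceil\frac{n-s(\rho-1)}{s-1}\Big\rceil$$
*colors. Then some $s$ pairwise disjoint subsets have the same color.*

**Theorem 10.** *With $s$ and $\chi$ as in Theorem 9, $S(n,\rho,H)\ge\lceil\log\chi\rceil-1+Q(s,H)$.*

*Proof.* Let $t=\lceil\log\chi\rceil-1$, so that $2^t<\chi$. Note that $t\ge0$, because $\chi\ge2$. Suppose that some strategy wins with $t+Q(s,H)-1$ queries; a shorter strategy can be padded to this length.

Color each $\rho$-set $T$ by the first $t$ answers that the strategy receives when $T$ is the unknown and no answer is false. By Theorem 9, there are pairwise disjoint sets $T_1,\dots,T_s$ of the same color. The responder gives the $t$ answers that make up this color, all of which are true for every $T_i$.

The remaining $Q(s,H)-1$ queries must find an element of the unknown $T_i$ despite $H$ lies. The sets are disjoint, so this element determines $i$. This contradicts the definition of $Q(s,H)$. ∎

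### 4.3 Comparison of the bounds

**Theorem 11.** *Let $H\ge0$.*

*(a) If $1\le\rho\le n/4$ and $m=n/\rho$, then*
$$-O(\log(H+2))\ \le\ S(n,\rho,H)-\log\rho-Q(\lceil m\rceil,H)\ \le\ \log\log m+O(\log(H+2)),$$
*with absolute implied constants. The same holds with $K(m,H)$ in place of $Q(\lceil m\rceil,H)$.*

*(b) If $1\le\rho=\delta n$ with $\delta<1/3$, then*
$$\log(1-3\delta)\ \le\ S(n,\rho,H)-\log n-3H\ \le\ 2\lceil\log(1/\delta)\rceil+19 .$$

*Proof.* (a) By (4), it is enough to prove the version with $K$. The $\rho$-subsets form a $(1/m)$-dense family under the uniform distribution, and there are at most $N=(3m)^\rho$ of them. Since $\log\ln N=\log\rho+\log\log m+O(1)$, the upper bound follows from Theorem 8(a).

For the lower bound, take $s=\max\{3,\lfloor m/2\rfloor\}$, so that $m/3\le s\le3m/4$. Then $n-s\rho\ge n/4$, and hence $\chi\ge n/(4s)\ge\rho/3$. By Lemma 3 and (3), $Q(s,H)\ge K(m,H)-O(\log(H+2))$. Now apply Theorem 10.

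(b) The upper bound is Theorem 8(b) with $N=2^n$. For the lower bound, apply Theorem 10 with $s=3$, using $\chi\ge(1-3\delta)n/2$ and $Q(3,H)\ge3H+2$. ∎

In particular, when $4$ divides $n$,
$$\log n+3H-2\ \le\ S(n,n/4,H)\ \le\ \log n+3H+23. \tag{5}$$
This shows how far (1) can be from the truth. For $H=k/10$ and $n>2^{0.7k+2}$, no strategy guarantees a rank below $n/4$, whereas (1) is less than $n\,2^{-0.53k}$.

Beyond the threshold (5), the rank falls quickly. If $m\ge4$ and $\log_\varphi m\le\sqrt5\,H$, the formula for $w$ gives $K(m,H)=\lceil3H+\log_\varphi m\rceil$. In this range,
$$S(n,\rho,H)=\log n+3H+\Big(\frac1{\log\varphi}-1\Big)\log\frac n\rho+O(\log H).$$
Each halving of the rank therefore costs about $0.44$ queries on average.

## 5 Randomized online algorithms and imperfect advice

Böckenhauer, Komm, Královič and Královič [6] showed that a randomized online algorithm on an input set $\mathcal I$ can be simulated with about $\log\log|\mathcal I|$ correct advice bits. Protecting all those bits by a Rényi–Ulam strategy makes the price of an error grow with $|\mathcal I|$. Theorem 8 avoids this.

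**Theorem 12.** *Consider an online minimization problem with nonnegative costs and a finite set $\mathcal I$ of at least three inputs. Suppose a randomized algorithm has expected cost at most $g(\sigma)$ on each $\sigma\in\mathcal I$. For every $\varepsilon\in(0,1]$ and $H\ge0$, there is a deterministic algorithm with tolerance $H$ that asks*
$$\lceil\log\ln|\mathcal I|\rceil+3H+2\lceil\log(1/\varepsilon)\rceil+20$$
*adaptive queries before the first request, and has cost at most $(1+\varepsilon)g(\sigma)$ on each $\sigma$.*

*Conversely, for each $\varepsilon<1/7$, there are such problems and randomized algorithms, with $|\mathcal I|$ arbitrarily large, for which $\log\ln|\mathcal I|+3H-2$ queries are necessary for every $H$.*

*Proof.* View the randomized algorithm as a distribution on deterministic algorithms. Let $T_\sigma$ be the set of those with cost at most $(1+\varepsilon)g(\sigma)$ on $\sigma$. By Markov's inequality, $T_\sigma$ has probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. Apply Theorem 8(b) to the family $\{T_\sigma\}$, and run the algorithm selected.

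For the converse, let the input be an $(n/4)$-subset $T$ of an $n$-set. The algorithm must choose an element before $T$ is revealed. It pays 1 if the element is in $T$, and 2 otherwise. A uniform choice has expected cost $g=7/4$. Since $(1+\varepsilon)g<2$, the deterministic algorithm must always choose an element of $T$. The claim follows from (5) and $\ln|\mathcal I|\le n$. ∎

In particular, a randomized $c$-competitive algorithm yields a $(1+\varepsilon)c$-competitive algorithm with imperfect advice.

## 6 Waiving the assumption of adaptivity

Imperfect advice may also be given as a single string, in which up to $H$ bits are flipped. This corresponds to fixing all queries in advance. Let $M(k,H)$ be the largest size of a binary code of length $k$ and minimum distance at least $2H+1$. If $M(k,H)\ge n$, then $k$ non-adaptive queries find the element of rank 0. The next theorem shows that almost as large a code is needed to reach the best quarter.

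**Theorem 13.** *Let $\rho\le n/4$. If $k\ge1$ non-adaptive queries guarantee a rank below $\rho$ despite $H$ lies, then $M(k,H)>n/(2k)$.*

*Proof.* For $y\in\{0,1\}^k$, let $O(y)$ be the set of outputs on answer strings within Hamming distance $H$ of $y$. Every $\rho$-set $T$ contains some $O(y)$: take $y$ to be the string of true answers for $T$.

Call $O(y)$ *small* if $|O(y)|\le k$. Choose a maximal collection of pairwise disjoint small sets, and let $U$ be their union. The corresponding Hamming balls are disjoint, so their centers form a code of distance at least $2H+1$. Hence $|U|\le kM(k,H)$.

Suppose that $|U|\le n/2$, and let $T$ be a uniformly random $\rho$-subset of the complement of $U$. By maximality, every small $O(y)$ meets $U$, and so is not contained in $T$. Every other $O(y)$ is contained in $T$ with probability at most $(\rho/(n-|U|))^{k+1}\le2^{-k-1}$. There are only $2^k$ strings $y$, so some $T$ contains no $O(y)$. This is a contradiction. ∎

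By the sphere-packing bound, non-adaptive queries therefore require
$$k>\log n+\log\sum_{i\le H}\binom ki-\log(2k),$$
in contrast to (5).

## A Appendix: Omitted material of Section 2

We specify a query by assigning to each candidate its true answer, $0$ or $1$. An answer *charges* the candidates for which it is false. A charge lowers the remaining budget by one, and a candidate whose budget becomes negative is discarded.

### A.1 Proof of Lemma 1

Take a finite full binary tree with at least two leaves. Replace each internal node by an edge, whose upper end has one child and whose lower end has two. Replace each leaf by an infinite path, called its *tail*. The tail of a leaf of depth $\ell$ starts at depth $2\ell$, and every node of even depth has one child. Write $d(v)$ for the depth of a node $v$ in this new tree.

A pointer starts at the root and makes one move for each answer:

- At a node with two children, answer $\sigma$ moves it to child $\sigma$.
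- At a node with one child, answer $1$ moves it to the child, and answer $0$ moves it to the grandparent. At the root, answer $0$ leaves it in place.

Every move can be undone in at most two moves. A move up is undone by two moves down. A move down from even depth is undone by moving down and then up. A move down from odd depth is undone by moving up and then down.

Let $r(v)$ be the least number of moves from $v$ to the root. Then $r(v)\le d(v)/2+2$.

**Claim.** *Suppose the pointer is at $v$, $j$ queries remain, and candidate $x$ has budget $e$ and owns a leaf of depth $\ell$. If $j\ge3e+2\ell+r(v)$, we can assign answers to $x$ so that, if $x$ is the unknown, the pointer ends in its tail.*

To prove the claim, fix a target in the tail at depth $\Lambda>d(v)+j$. The pointer cannot reach it in $j$ moves. Always assign to $x$ an answer that brings the pointer one move closer to the target. The initial distance is at most $r(v)+\Lambda$. A true answer lowers it by one, and a false answer raises it by at most two. The final distance is thus at most
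$$r(v)+\Lambda-j+3e\le\Lambda-2\ell .$$
A node outside the tail is at distance greater than $\Lambda-2\ell$, since the tail can be entered only at its first node and a move increases the depth by at most one. This proves the claim.

Lemma 1 is trivial for one candidate. Otherwise, Kraft's inequality gives a full binary tree in which each $x$ owns a leaf of depth at most $d_x$. Apply the claim at the root, and output the owner of the tail in which the pointer ends. ∎

### A.2 Proof of Lemma 2

We use two properties of $w$. First, $w(j,e)\le\varphi^{3e-j}$, and $a/(2-a)\ge a^3$ gives $w(j,e)\ge\min\{1,2^{3e-j}\}$. Hence
$$w(j,e)<1\quad\Longrightarrow\quad j-3e\ge\log\frac1{w(j,e)}. \tag{6}$$
Second, set $w(\cdot,-1)=0$. For $j\ge1$ and $e\ge0$ there is $\alpha\in[\varphi,2]$ with
$$w(j-1,e)\le\alpha\,w(j,e),\qquad w(j-1,e-1)\le(2-\alpha)\,w(j,e). \tag{7}$$
For $e\ge1$, take the value of $a$ that attains the infimum defining $w(j,e)$. For $e=0$, take $\alpha=2$.

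Let $J=4H+60$ and $\varepsilon=1/(200J^4)$. Initially all candidates belong to a *pool*. When $j$ queries remain, a pool candidate $x$ with remaining budget $e$ has weight $w_x=w(j,e)$, and a multiplier $\alpha_x$ given by (7). Let $W$ be the total weight of the pool, so that initially $W\le\varepsilon$.

**Stage 1: more than $J$ queries remain.** By (7), the weight after either answer is at most
$$W+\Big|\sum_x\pm(\alpha_x-1)w_x\Big|,$$
where the signs record the assigned answers. Choosing the signs greedily bounds the second term by $\max_xw_x\le\varphi^{3H-j}$. The total increase in this stage is at most
$$\sum_{j>J}\varphi^{3H-j}=\varphi^{-H-59}\le\varepsilon .$$
The last inequality holds for $H=0$, and persists because $(64/60)^4<\varphi$. So Stage 2 starts with $W\le2\varepsilon$.

**Stage 2: at most $J$ queries remain.** We split the pool by weight, as in Horstein's scheme [11], and hand the candidate at the splitting point over to the pointer of Section A.1.

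Let $L=\lceil\log J\rceil$. Use the complete binary tree with $2^L$ leaves, and start the pointer at the root. Define
$$f(v)=J+2^{d(v)/2-L},$$
and let $v^\sigma$ be the node reached from $v$ on answer $\sigma$. Then
$$f(v^\sigma)\le\sqrt2\,f(v),\qquad f(v^0)+f(v^1)\le2(1+1/J)f(v).$$
Inside a tail, the second inequality follows from $\sqrt2+\frac12<2$. Outside the tails, it follows from $f(v^\sigma)\le J+1$.

Put $\gamma_\sigma=(1+1/J)f(v)/f(v^\sigma)$. We have $\gamma_\sigma\ge1/\sqrt2$ and $1/\gamma_0+1/\gamma_1\le2$, so $\gamma_0+\gamma_1\ge2$. We can therefore choose $\beta_\sigma\in[1/\sqrt2,\gamma_\sigma]$ with $\beta_0+\beta_1=2$. In particular, $\beta_0\in[2-\varphi,\varphi]$.

If the pool is nonempty, number its members $1,\dots,q$ and set
$$B_i=\sum_{x\le i}\alpha_xw_x+\sum_{x>i}(2-\alpha_x)w_x .$$
Since $B_0\le(2-\varphi)W$ and $B_q\ge\varphi W$, some $i\ge1$ satisfies $B_{i-1}\le\beta_0W\le B_i$. Assign answer $0$ to the members before $i$, and answer $1$ to those after $i$. Remove $i$ from the pool and give it an unused leaf. Starting with the current query, assign its answers as in the claim of Section A.1. There are at most $J$ removals, so a leaf is always available.

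By (7), the new pool weight is at most $B_{i-1}\le\beta_0W$ after answer $0$. It is at most $2W-B_i\le\beta_1W$ after answer $1$. Thus each query multiplies $Wf(v)$ by at most $1+1/J$, and throughout this stage
$$Wf(v)\le(1+1/J)^J\cdot2\varepsilon(J+1)\le6\varepsilon J .$$
In particular, $W\le6\varepsilon<1$.

The unknown candidate is never discarded. It cannot be in the pool at the end, because $w(0,e)\ge1$. So it is removed at some point, say with budget $e$, with $j$ queries remaining and with the pointer at $v$. At that point,
$$w(j,e)\le W\le6\varepsilon J\,2^{L-d(v)/2}\le2^{-2L-2-d(v)/2},$$
because $6\varepsilon J\,2^{3L+2}\le192\,\varepsilon J^4<1$. By (6),
$$j\ge3e+2L+2+d(v)/2\ge3e+2L+r(v).$$
By the claim, the pointer ends in the tail of the unknown candidate, which identifies it. ∎

### A.3 Proof of Lemma 3

We follow Berlekamp's volume and translation arguments [5].

First, three candidates with budget $i$ cannot be separated by $3i+1$ queries. While all three survive, the responder sides with a majority, and so charges at most one of them. Once one is discarded, which takes $i+1$ charges, the responder charges at most one of the other two per answer, choosing one with positive budget. This is always possible, because before the last query those two have received at most $3i-(i+1)=2i-1$ charges in total. So two candidates survive, and $Q(m,H)\ge3H+2$.

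Now let $k=Q(m,H)$ and fix a winning strategy. For $0\le i\le H$, put $j=k-3i$ and $e=H-i$. Each candidate is charged exactly $e$ times by exactly $\binom je$ of the $2^j$ possible sequences of the first $j$ answers. No sequence does this to three candidates, since they would have budget $i$ with only $3i$ queries left. Hence
$$m\binom je\le2^{j+1}. \tag{8}$$

We choose $i$ and $p\le p_0$ so that $e=\lfloor p(j+1)\rfloor$.

- If $H\le p_0(k+1)$, take $i=0$ and $p=H/(k+1)$.
- Otherwise, take $p=p_0$. The quantity $e-p_0(j+1)$ is positive at $i=0$ and negative at $i=H$. It decreases by $1-3p_0<1$ when $i$ increases by one. Take the first $i$ at which it is nonpositive.

Then $e$ is a mode of the binomial distribution with parameters $j$ and $p$, whose variance is at most $H+1$. By Chebyshev's inequality, at least $3/4$ of its mass lies on at most $5\sqrt{H+1}$ integers. Therefore
$$\binom jep^e(1-p)^{j-e}\ge\frac1{7\sqrt{H+1}} .$$

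In both cases $w(k,H)\le2^{-j}p^{-e}(1-p)^{e-j}$, with the convention $0^0=1$. In the first case this is the definition of $w$. In the second, the right side equals $\varphi^{3e-j}=\varphi^{3H-k}$.

Combining these bounds with (8) gives $m\,w(k,H)\le14\sqrt{H+1}$. By (2), $K(m,H)\le k+O(\log(H+2))$. ∎
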